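# Undecidability in composite quantum hypothesis testing and a universality theorem for geometric means of seven matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenkel, Mosonyi, Vrana and Weiner bound the error exponents of composite i.i.d. quantum state discrimination by means of a set $\mathcal C(\mathcal R)$ of operators attached to each hypothesis $\mathcal R$. They determined this set when $\mathcal R$ is commutative or has two elements, proposed its maximal elements as the definition of multivariate matrix geometric means, and asked for a verifiable description in general. We show that no such description exists. Every effectively closed subset of a cube is the preimage of $\mathcal C(\mathcal R)$ under a rational map, for some set $\mathcal R$ of seven rational positive definite matrices, six of which commute. Hence there is one such $\mathcal R$ for which membership in $\mathcal C(\mathcal R)$ is undecidable and $\mathcal C(\mathcal R)$ is not definable in any o-minimal structure. The error exponents inherit these properties. In a certain fixed dimension, no algorithm decides whether the Stein exponent of a pure state against seven invertible rational states exceeds a fixed threshold, and analogous statements hold for the direct and strong converse exponents. For larger finite hypotheses and suitable fixed rates, it is also undecidable whether the bounds obtained from $\mathcal C(\mathcal R)$ are tight. These results concern exact comparisons and do not rule out approximation.

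## I. Motivation and overview

### A. Quantum state discrimination

Suppose that $n$ copies of a finite-dimensional quantum system are prepared in the same unknown state, and we must tell whether this state lies in a set $\mathcal N$ or in a set $\mathcal A$. A decision rule is a test $0\le T\le I$ on $\mathcal H^{\otimes n}$, and its worst-case error probabilities are

$$\alpha_n(T):=\sup_{\varrho\in\mathcal N}\operatorname{Tr}\varrho^{\otimes n}(I-T),\qquad \beta_n(T):=\sup_{\sigma\in\mathcal A}\operatorname{Tr}\sigma^{\otimes n}T.$$

The *type II rate* of a test sequence is $\liminf_n-\frac1n\log\beta_n(T_n)$. We consider the following exponents.

- The *Stein exponent* $\mathrm s(\mathcal N\|\mathcal A)$ is the supremum of the type II rates of sequences with $\alpha_n\to0$.
- The *direct exponents* $\underline{\mathrm d}_r$ and $\overline{\mathrm d}_r$ are the suprema of the $\liminf$ and the $\limsup$ of $-\frac1n\log\alpha_n$, over sequences of type II rate greater than $r$.
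- The *strong converse exponents* $\underline{\mathrm{sc}}_r$ and $\overline{\mathrm{sc}}_r$ are the infima of the $\liminf$ and the $\limsup$ of $-\frac1n\log(1-\alpha_n)$, over the same sequences.

For two single states, these are given by the relative entropy $D(\varrho\|\sigma)$ and by

$$H_r(\varrho\|\sigma):=\sup_{0<\alpha<1}\tfrac{\alpha-1}{\alpha}\big[r-D_\alpha(\varrho\|\sigma)\big],\qquad H_r^*(\varrho\|\sigma):=\sup_{\alpha\ge1}\tfrac{\alpha-1}{\alpha}\big[r-D^*_\alpha(\varrho\|\sigma)\big].$$

Here $D_\alpha$ and $D^*_\alpha$ are the Petz and the sandwiched Rényi divergences. We follow the conventions of [1], including their extension to unnormalized arguments.

For composite hypotheses, the exponents can differ from the worst pairwise ones [2, 3]. Expressions in terms of regularized divergences were obtained in [2, 4], and the strong converse to the composite Stein's lemma of [2] was proved in [5]. For arbitrarily varying sources, Beigi, Rubboli and Tomamichel [6] found single-copy criteria for the regularization to be unnecessary.

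Building on [3], Frenkel, Mosonyi, Vrana and Weiner [1] attached to a set $\mathcal R$ of positive semi-definite operators the set

$$\mathcal C(\mathcal R):=\Big\{C\ge0:\ \operatorname{Tr}C^{\otimes n}T\le\sup_{A\in\mathcal R}\operatorname{Tr}A^{\otimes n}T\ \text{ for all } n\in\mathbb N,\ T\ge0\Big\}.\tag{1}$$

They showed that

$$\overline{\mathrm d}_r(\mathcal N\|\mathcal A)\le \mathrm G_r(\mathcal N\|\mathcal A):=\inf_{\tilde C\in\mathcal C(\mathcal N),\,C\in\mathcal C(\mathcal A)}H_r(\tilde C\|C),\tag{2}$$

$$\underline{\mathrm{sc}}_r(\mathcal N\|\mathcal A)\ge \mathrm G^*_r(\mathcal N\|\mathcal A):=\sup_{\varrho\in\mathcal N,\,C\in\mathcal C(\mathcal A)}H^*_r(\varrho\|C).\tag{3}$$

By a theorem of Bunth and Vrana [7], (3) is an equality for compact commutative sets $\mathcal A$ of invertible states. Two general problems are posed in [1]:

**(P1)** Describe $\mathcal C(\mathcal R)$, or its maximal elements, by a verifiable criterion, ideally by finitely many conditions on one copy of $C$.

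**(P2)** Characterize the hypotheses for which (2) or (3) is an equality.

### B. Operator geometric means

Problem (P1) is solved in [1] in two cases. If $\mathcal R=\{A_1,A_2\}$, then $C\in\mathcal C(\mathcal R)$ exactly when $C$ lies below a weighted Kubo–Ando geometric mean $A_2\#_tA_1$ [8] for some $t\in[0,1]$. If $\mathcal R$ is compact and commutative, the same holds with the ordinary weighted geometric means. This led the authors of [1] to propose the maximal elements of $\mathcal C(\mathcal R)$ as the definition of the geometric means of an arbitrary family.

For finite $\mathcal R$, both answers are finite formulas in real variables, built from arithmetic, the exponential function, inequalities and quantifiers. That is, they are definable in the structure $\mathbb R_{\exp}$. This structure is *o-minimal* [9]: each definable subset of the line is a finite union of points and intervals. Its theory is decidable if Schanuel's conjecture holds [10].

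In a fixed dimension, $\mathbb R_{\exp}$ also defines matrix powers and logarithms, all the divergences above, and their optima over definable sets. It thus covers the usual formulas that involve boundedly many copies and auxiliary systems of bounded size. One might expect a formula of this kind for every finite $\mathcal R$. We show that adding one operator to six commuting ones can already make this impossible.

### C. Overview of results

We call a matrix *rational* if its entries lie in $\mathbb Q(i)$. A map on $[0,1]^k$ is *rational* if its entries are rational functions over $\mathbb Q(i)$ whose denominators do not vanish on the cube. A set $Z\subseteq[0,1]^k$ is *effectively closed* if some algorithm lists open boxes with rational corners whose union is $\mathbb R^k\setminus Z$.

If $\mathcal R$ is finite and rational, then any preimage of $\mathcal C(\mathcal R)$ under a rational map is effectively closed, because one can search for a violation of (1). Our main result is the converse.

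**Theorem I.1.** *Let $Z\subseteq[0,1]^k$ be effectively closed. There exist $d\in\mathbb N$, a set $\mathcal R=\{A_0,\dots,A_6\}$ of rational positive definite $d\times d$ matrices with $A_1,\dots,A_6$ diagonal, and a rational map $\psi:[0,1]^k\to\mathbb C^d$, such that*

$$|\psi(x)\rangle\langle\psi(x)|\in\mathcal C(\mathcal R)\iff x\in Z.$$

The error exponents have the same property.

**Theorem I.2.** *Let $Z\subseteq[0,1]^k$ be effectively closed. On some finite-dimensional Hilbert space there exist a rational pure state $\varrho$ and sets $\mathcal A_x=\{\sigma_0(x),\dots,\sigma_6(x)\}$ of invertible states depending rationally on $x$, and there is a rational $\lambda\in(0,\frac12)$, such that the following hold for $\varrho$ against $\mathcal A_x$, with $c:=-\log\lambda$.*

*(i) If $x\in Z$, then $\mathrm s=c$, $\overline{\mathrm d}_c=0$, and $\underline{\mathrm{sc}}_r=\overline{\mathrm{sc}}_r=r-c$ for all $r>c$.*

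*(ii) If $x\notin Z$, then $\mathrm s>c$, $\underline{\mathrm d}_c>0$, and $\overline{\mathrm{sc}}_r<r-c$ for all $r>c$.*

**Theorem I.3.** *Let $Z\subseteq[0,1]^k$ be effectively closed. There exist a set $\mathcal N$ of two rational pure states, finite sets $\mathcal A_x^+$ of states depending rationally on $x$, and real numbers $r_*>c>0$ independent of $x$, such that*

$$\overline{\mathrm d}_c(\mathcal N\|\mathcal A^+_x)=\mathrm G_c(\mathcal N\|\mathcal A^+_x)\iff x\in Z\iff\underline{\mathrm{sc}}_{r_*}(\mathcal N\|\mathcal A^+_x)=\mathrm G^*_{r_*}(\mathcal N\|\mathcal A^+_x).$$

One choice of $Z$ now gives negative answers to (P1) and (P2).

**Corollary I.4.**

*(i) There is a set $\mathcal R$ of seven rational positive definite matrices for which it is undecidable whether a given rational rank one matrix belongs to $\mathcal C(\mathcal R)$. For non-members, the least $n$ at which (1) fails has no computable upper bound.*

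*(ii) For this $\mathcal R$, no subset of $\mathcal C(\mathcal R)$ containing all its maximal elements is definable in an o-minimal expansion of the real field.*

*(iii) There are a pure state $\varrho$ and a number $c$ for which it is undecidable, given a set $\mathcal A$ of seven invertible rational states, whether $\mathrm s(\varrho\|\mathcal A)>c$. The same holds for the conditions $\underline{\mathrm d}_c>0$ and $\overline{\mathrm{sc}}_r<r-c$, for any fixed $r>c$. None of these exponents, as a function of the seven states, is definable in an o-minimal expansion of the real field.*

*(iv) At suitable fixed rates, equality in (2) and equality in (3) are undecidable for rational hypotheses of bounded size in a fixed dimension.*

*Proof.* Let $W\subseteq\mathbb N$ be computably enumerable but not computable. Then $Z:=\{0\}\cup\{1/n:n\notin W\}$ is effectively closed. Evaluating the three theorems at $x=1/n$ gives the undecidability claims. For each fixed $n$, the condition in (1) is decidable by Tarski's theorem, so a computable bound on $n$ would decide membership.

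The set $Z$ is countably infinite, so it is not definable in an o-minimal structure. This gives the non-definability claims. For (ii), note that $\mathcal C(\mathcal R)$ is compact and consists of the positive semi-definite operators below its maximal elements. ∎

Undecidability in information theory has often been derived from long matrix products or from memory in a channel; see, e.g., [11, 12]. Here the source is memoryless, and the input consists of seven matrices of fixed size.

The proof has three parts. In Section III we express the rank one part of $\mathcal C(\mathcal R)$ as a polynomial hull, and show that one non-diagonal operator can confine part of this hull to a prescribed algebraic variety. In Section IV we encode a counter machine by rotations of a torus. In Section V we realize these rotations as the monodromy of a Riemann surface in the variety, whose sheets are joined exactly along the steps of the machine. If one point of this surface lies in the hull, then all of it does. If the machine halts, the surface reaches a point that cannot lie in the hull. Section VI transfers the result to the error exponents.

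## II. Preliminaries

We write $\mathbb T$ for the unit circle, $\mathbb C^\times:=\mathbb C\setminus\{0\}$, and $\|F\|_E:=\sup_E|F|$. For $u\in(\mathbb C^\times)^m$ and $s\in\mathbb Z^m$, let $u^s:=\prod_iu_i^{s_i}$ and $\operatorname{Log}u:=(\log|u_i|)_i$.

The *polynomial hull* of a compact set $E\subset\mathbb C^d$ is

$$\widehat E:=\{v:\ |F(v)|\le\|F\|_E\text{ for all polynomials }F\}.$$

For compact $K\subset(\mathbb C^\times)^m$, we define $\widetilde K\subset(\mathbb C^\times)^m$ in the same way using Laurent polynomials. The map $u\mapsto(u,u_1^{-1},\dots,u_m^{-1})$ identifies $\widetilde K$ with a polynomial hull in $\mathbb C^{2m}$, so $\widetilde K$ is compact. The next three lemmas are standard; see [13] for background.

**Lemma II.1.** *Let $v\in\widehat E$, and let $h$ be a polynomial with $\|h\|_E\le1=h(v)$. Then $v$ lies in the polynomial hull of $E\cap\{h=1\}$.*

*Proof.* For any polynomial $F$ we have $|F(v)|\le\|F\cdot(\frac{1+h}2)^n\|_E$. The right side tends to $\|F\|_{E\cap\{h=1\}}$. ∎

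**Lemma II.2.** *The set $\operatorname{Log}\widetilde K$ lies in the convex hull of $\operatorname{Log}K$. If $K$ contains the tori $\operatorname{Log}^{-1}(x_1),\dots,\operatorname{Log}^{-1}(x_l)$, then $\widetilde K$ contains $\operatorname{Log}^{-1}(\operatorname{conv}\{x_1,\dots,x_l\})$.*

*Proof.* For $u\in\widetilde K$, monomials give $s\cdot\operatorname{Log}u\le\max_K s\cdot\operatorname{Log}$ for integer vectors $s$, hence for all real ones. For the second claim, $x\mapsto\log\|F\|_{\operatorname{Log}^{-1}(x)}$ is convex by the three lines theorem. ∎

**Lemma II.3** (Rossi's local maximum principle [14])**.** *Let $V\subset(\mathbb C^\times)^m\setminus K$ be a closed polydisc centred at $u\in\widetilde K$. Then $|F(u)|\le\|F\|_{\widetilde K\cap\partial V}$ for every $F$ holomorphic near $V$.*

A homogeneous polynomial $q$ of degree $n$ on $\mathbb C^d$ can be written as $q(v)=\langle\phi,v^{\otimes n}\rangle$ with a unique symmetric tensor $\phi$. With $dv$ the uniform probability measure on the unit sphere, Schur's lemma gives

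$$\langle\phi,A^{\otimes n}\phi\rangle=\binom{n+d-1}{d-1}\int|q(A^{1/2}v)|^2\,dv,\qquad A\ge0.\tag{4}$$

We also use two classical results.

- *Minsky's simulation* [15, Ch. 14]. A register machine with registers $R_1,R_2,R_3,\dots,R_l$ can be simulated by a machine with two counters. Between simulated instructions, the counters hold $2^{R_1}3^{R_2}5^{R_3}\cdots$ and $0$.
- *Furstenberg's theorem* [16]. For irrational $\alpha$, the numbers $2^a3^b\alpha$ with integers $a,b\ge0$ are dense modulo $1$.

## III. Rank one operators and polynomial hulls

For a finite set $\mathcal R$ of positive definite $d\times d$ matrices, consider the union of ellipsoids

$$E(\mathcal R):=\bigcup_{A\in\mathcal R}\{v\in\mathbb C^d:\ \langle v,A^{-1}v\rangle\le1\}.$$

The condition on $v$ is equivalent to $|v\rangle\langle v|\le A$.

**Proposition III.1.** *Let $E=E(\mathcal R)$. Then $|v\rangle\langle v|\in\mathcal C(\mathcal R)$ if and only if $v\in\widehat E$. If $v\notin\widehat E$, then $|q(v)|>\|q\|_E$ for some homogeneous polynomial $q$.*

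*Proof.* Let $v\in\widehat E$ and $T\ge0$. Using the polynomials $u\mapsto\langle\phi,T^{1/2}u^{\otimes n}\rangle$ with unit vectors $\phi$, we get

$$\langle v^{\otimes n},Tv^{\otimes n}\rangle\le\max_{u\in E}\langle u^{\otimes n},Tu^{\otimes n}\rangle\le\max_{A\in\mathcal R}\operatorname{Tr}A^{\otimes n}T.$$

Conversely, let $|F(v)|>\|F\|_E$. Since $\mathbb TE=E$, each of the $O(n)$ homogeneous parts of $F^n$ is bounded by $\|F\|_E^n$ on $E$. For large $n$, one of them satisfies $|q(v)|>\|q\|_E$.

Let $\phi_j$ be the symmetric tensor of $q^j$, and take $T=|\phi_j\rangle\langle\phi_j|$ in (1). The left side is $|q(v)|^{2j}$. By (4), the right side is at most $\|q\|_E^{2j}$ times a polynomial in $j$. So (1) fails for large $j$. ∎

Unions of ellipsoids are very special compact sets. However, a polynomial can attain its maximum on an ellipsoid along a complicated algebraic set, and Lemma II.1 allows us to isolate that set.

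**Proposition III.2.** *Let $X\subseteq(\mathbb C^\times)^m$ be the common zero set of finitely many Laurent polynomials over $\mathbb Q(i)$. Let $r_1,\dots,r_l\in\mathbb Q_{>0}^m$, and put*

$$K:=(X\cap\mathbb T^m)\cup\bigcup_{y=1}^l\{u:\ |u_i|=r_{y,i}\text{ for all }i\}.$$

*There are a set $\mathcal R=\{A_0,\dots,A_l\}$ of rational positive definite $d\times d$ matrices, with $A_1,\dots,A_l$ diagonal, and a map $\mu:(\mathbb C^\times)^m\to\mathbb C^d$ whose entries are Laurent monomials, such that*

$$|\mu(u)\rangle\langle\mu(u)|\in\mathcal C(\mathcal R)\iff u\in\widetilde K.$$

*Moreover, $p(v):=v_1\cdots v_d$ satisfies $p\circ\mu=1$ and $\|p\|_{E(\mathcal R)}\le1$.*

*Proof.* Choose a finite set $\mathcal I=-\mathcal I\subset\mathbb Z^m$ containing the unit vectors $e_i$ and all exponents occurring in the equations of $X$. Put $d:=|\mathcal I|$ and $\mu(u):=(u^s)_{s\in \mathcal I}$. The symmetry of $\mathcal I$ gives $p\circ\mu=1$. The equations of $X$ take the form $\langle h_a,\mu(u)\rangle=0$ with rational vectors $h_a$. Define

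$$A_0:=\Big(\frac Id+\sum_a|h_a\rangle\langle h_a|\Big)^{-1},\qquad A_y:=d\cdot\operatorname{diag}\big(r_y^{2s}\big)_{s\in \mathcal I}\quad(y\ge1),$$

and let $r_0:=(1,\dots,1)$ and $E:=E(\mathcal R)$. Then $\mu(K)\subseteq E$, so $u\in\widetilde K$ implies $\mu(u)\in\widehat E$.

On the ellipsoid of $A_y$, the scalar AM–GM inequality gives

$$|p(v)|^{2/d}\le\frac1d\sum_s\frac{|v_s|^2}{r_y^{2s}}\le1.$$

If $|p(v)|=1$, then $|v_s|=r_y^s$ for all $s$, and for $y=0$ also $\langle h_a,v\rangle=0$ for all $a$.

Suppose that $\mu(u)\in\widehat E$. By Lemma II.1, $\mu(u)$ lies in the hull of $E_1:=E\cap\{p=1\}$. Consider the functions $v_s\prod_iv_{e_i}^{-s_i}$, $s\in \mathcal I$. On $\{p=1\}$ they agree with polynomials, since there $1/v_s=p(v)/v_s$. They have modulus one on $E_1$ and equal $1$ at $\mu(u)$.

Applying Lemma II.1 to each of them in turn, we find that $\mu(u)$ lies in the hull of the subset of $E_1$ where they all equal $1$. By the equality conditions above, this subset is $\mu(K)$. Every Laurent polynomial in $u$ is a polynomial in $\mu(u)$, so $u\in\widetilde K$. Proposition III.1 completes the proof. ∎

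## IV. Computation by rotations

Fix an effectively closed set $Z\subseteq[0,1]^k$, and put

$$\kappa:=\frac{\log3}{\log2},\qquad\Delta(n):=|e^{2\pi i\kappa n}-1|^2=2-2\cos(2\pi\kappa n),\quad n\in\mathbb Z.$$

As $\kappa$ is irrational, $\Delta$ vanishes only at $0$ and takes arbitrarily small positive values. The identity $2^\kappa=3$ will keep our matrices rational.

We use deterministic machines with a finite set of states, two counters $n_1,n_2\ge0$ that start at zero, and a real input $t\in\mathbb R^k$. The halting state has no instruction. Every other state $q$ has one instruction, of one of three types:

- (a) increase $n_j$ by one and go to $q'$;
- (b) if $n_j=0$, go to $q'$; otherwise decrease $n_j$ by one and go to $q''$;
- (c) if $2\cos(2\pi\kappa n_1)>t_i$, go to $q'$; otherwise go to $q''$.

Distances in $\mathbb R^k$ are taken in the maximum norm.

**Lemma IV.1.** *There is such a machine with the following properties.*

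*(i) It halts on every $t\in[0,1]^k\setminus Z$.*

*(ii) If it halts on $t\in\mathbb R^k$, then during the run the first counter takes a value $n\ge1$ with $\Delta(n)<\operatorname{dist}(t,Z)$.*

*Proof.* We describe a register machine and apply Minsky's simulation.

Given an open interval in $(-2,2)$ with rational endpoints, the machine can compare $t_i$ with some number in that interval. To do so, it packs all its data into $R_3$ and searches for $R_1,R_2$ such that $2\cos(2\pi\kappa\,2^{R_1}3^{R_2}5^{R_3})$ lies in the interval. The search succeeds by Furstenberg's theorem and the computability of $\kappa$. The machine then clears its other registers and executes (c).

The machine lists all pairs consisting of a rational box $V=\prod_i(a_i,b_i)\subset(-\frac32,\frac32)^k$ and a rational $\eta\in(0,\frac12)$ with $\operatorname{dist}(V,Z)>2\eta$. This is possible by compactness, since $Z$ is effectively closed. For each pair and each $i$, it tests whether $\tau_i\le t_i<\tau_i'$, using thresholds $\tau_i\in(a_i-\eta,a_i)$ and $\tau'_i\in(b_i,b_i+\eta)$. If all tests for a pair succeed, it finds $n\ge1$ with $\Delta(n)<\eta$, raises the first counter to at least $n$, and halts.

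Every $t\in[0,1]^k\setminus Z$ lies in a listed box, which gives (i). Success implies $\operatorname{dist}(t,V)\le\eta$, so $\operatorname{dist}(t,Z)>\eta>\Delta(n)$. The counter moves in unit steps and therefore takes the value $n$. This gives (ii). ∎

We now store the counters as angles. For an even integer $P$, let $\kappa_0=\kappa_1=\kappa_2:=\kappa$ and $\kappa_3:=1/P$, and put

$$\chi(n):=\big(e^{2\pi i\kappa_jn_j}\big)_{j=0}^3,\qquad\Theta:=\chi(\mathbb Z^4),\qquad\theta^*:=(1,1,1,-1)\in\Theta.$$

A *gate* is a pair $(s,\gamma)$ consisting of a *step* $s\in\mathbb Z^4$ and a *guard* $\gamma(\xi,\theta)$. The guard is a Laurent polynomial in $k+4$ variables with rational coefficients that is real on $\mathbb T^{k+4}$.

Given gates $(s_e,\gamma_e)$ and $\xi\in\mathbb T^k$, join $\theta\in\Theta$ to $\theta\chi(s_e)$ by an *undirected* edge whenever $\gamma_e(\xi,\theta)>0$. Let $\Theta_\xi$ be the connected component of $\theta^*$.

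**Proposition IV.2.** *There exist $P$ and gates $(s_e,\gamma_e)$, $0\le e\le N$, with $s_0=0$ and $\gamma_1(\cdot,\theta^*)\equiv1$, such that the following hold for all $\xi\in\mathbb T^k$ with $t:=\operatorname{Re}\xi\in[0,1]^k$.*

*(i) If $t\in Z$, then $\gamma_0(\xi,\theta)\le-1$ for all $\theta\in\Theta_\xi$.*

*(ii) If $t\notin Z$, then $\gamma_0(\xi,\theta)>0$ for some $\theta\in\Theta_\xi$.*

A strict inequality cannot test whether an angle is exactly zero. We therefore choose a precision $\delta$ at the start, and allow the computation to proceed only while this precision suffices. The passage from directed to undirected steps uses determinism, as in Post's treatment of Thue systems [17].

*Proof.* Take the machine of Lemma IV.1, with initial state $q_1$ and halting state $q_h$, and add a state $q_0$. Assign distinct primes $P_q$ to the states, with $P_{q_0}=2$. Put $P:=\prod_qP_q$ and $\omega_q:=e^{2\pi i/P_q}$.

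We identify $\theta\in\Theta$ with $(n_0,n_1,n_2,\theta_3)$, where $\theta_j=e^{2\pi i\kappa n_j}$ for $j\le2$. We say that $\theta$ is *in state $q$* if $\theta_3=\omega_q$, and we write $\delta:=\Delta(n_0)$.

By a gate *from $q$ to $q'$ with condition $h$* we mean one whose step multiplies $\theta_3$ by $\omega_{q'}/\omega_q$ and whose guard is

$$h-M\big(2-\theta_3^{P_q}-\theta_3^{-P_q}\big).$$

Here the integer $M$ is so large that, on $\mathbb T^k\times\Theta$, the guard is at most $-1$ unless $\theta_3^{P_q}=1$. We use the following gates.

| Role | From, to | Change of $n_0,n_1,n_2$ | Condition $h$ |
|---|---|---|---|
| gate $0$ | $q_h,q_h$ | none | $1$ |
| gate $1$ | $q_0,q_0$ | $n_0\mapsto n_0+1$ | $1$ |
| start | $q_0,q_1$ | none | $\delta-\Delta(n_1)-\Delta(n_2)$ |
| (a) | $q',q$ | $n_j\mapsto n_j-1$ | $\Delta(n_j)-\delta$ |
| (b) | $q,q'$ | none | $\delta-\Delta(n_j)$ |
| (b) | $q,q''$ | $n_j\mapsto n_j-1$ | $\Delta(n_j)-\delta$ |
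| (c) | $q,q'$ | none | $2\cos(2\pi\kappa n_1)-t_i-\delta$ |
| (c) | $q,q''$ | none | $t_i+\delta-2\cos(2\pi\kappa n_1)$ |

The gate for (a) is deliberately written backwards. Each condition is affine in the quantities $\theta_j+\theta_j^{-1}$ and $\xi_i+\xi_i^{-1}$, so the guards have the required form.

Consider an edge produced by a gate from $q$ to $q'$. If its source is in some state $\tilde q$, then $\omega_{\tilde q}^{P_q}=1$, so $\tilde q=q$. If its target is in some state $\tilde q$, then $(\omega_{\tilde q}/\omega_{q'})^{P_q}=1$, so $\tilde q=q'$. In either case, the source is in state $q$ and the target is in state $q'$.

For $\delta>0$, let $\bar n(\delta)$ be the least $n\ge1$ with $\Delta(n)\le\delta$. Call $\theta$ *legal* if

- it is in state $q_0$ and $n_1=n_2=0$, or
- it is in a state of the machine, $\delta>0$, and $0\le n_1,n_2<\bar n(\delta)$.

In the range $0\le n<\bar n(\delta)$, the condition $\Delta(n)<\delta$ means $n=0$, and $\Delta(n)>\delta$ means $n\ge1$. The condition $\Delta(n_j)>\delta$ also forbids steps between $-1$ and $0$, and between $\bar n(\delta)-1$ and $\bar n(\delta)$. Inspection of the table now shows that every neighbour of a legal point is legal. Thus all of $\Theta_\xi$ is legal.

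Moreover, apart from the loops of gate $0$, every edge between legal points in machine states joins a configuration to its successor on the input $t':=t+(\delta,\dots,\delta)$. By determinism, the following property holds at one end of such an edge if and only if it holds at the other: *the run from this configuration on $t'$ halts, with both counters staying below $\bar n(\delta)$.*

Suppose that a path joins $\theta^*$ to a point in state $q_h$. After its last visit to $q_0$, the path enters the initial configuration, and $\delta$ stays constant. So the machine halts on $t'$ with counters below $\bar n(\delta)$. Lemma IV.1(ii) gives $\delta<\Delta(n)<\operatorname{dist}(t',Z)$ for some $n$, and hence $t\notin Z$. Since $\gamma_0\le-1$ in every state other than $q_h$, this proves (i).

If $t\notin Z$, the machine halts on $t$. Use gate $1$ to make $\delta>0$ so small that all counter values of this finite run are below $\bar n(\delta)$, and all its successful comparisons remain strict when $t_i$ is replaced by $t_i+\delta$. The run is then a path in the graph, and $\gamma_0=1$ at its end. This proves (ii). ∎

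## V. Universality for seven operators

### A. A Riemann surface that follows the computation

Fix the gates of Proposition IV.2. Choose rational numbers

$$-\tfrac12<a_0<z_0=0<a_1<z_1<\dots<z_N<a_{N+1}<\tfrac12,$$

and define

$$b(z):=\prod_{e=0}^N\frac{z-z_e}{1-z_ez},\qquad B:=\frac{1-2b^2}{2-b^2}=\frac12-\frac{3b^2}{2(2-b^2)}.$$

The function $B$ is holomorphic near the closed unit disc and has modulus one on $\mathbb T$. On $[a_0,a_{N+1}]$ we have $0\le b^2\le\frac14$. So $0<B\le\frac12$ there, with equality exactly at the points $z_e$.

Choose small open discs $U_e$ centred at $a_e$, with disjoint closures contained in $\{|B|<\frac12\}$. Let $\mathcal D$ be the closed unit disc with all $U_e$ removed. Put

$$J_e:=[a_e,a_{e+1}]\cap\mathcal D,\qquad\mathcal D':=\mathcal D\setminus\bigcup_eJ_e.$$

Since $b'(z_e)$ is real and non-zero, $|B|$ decreases quadratically as we leave $z_e$ horizontally and increases quadratically as we leave it vertically. By the maximum principle, every component of $\{|B|>\frac12\}$ in the unit disc reaches $\mathbb T$. Hence there is a path $\Gamma_e$ with both ends on $\mathbb T$ that passes once through $z_e$, vertically downwards, and otherwise lies in $\{|B|>\frac12\}\cap\mathcal D'$. For some $C_0>0$,

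$$\log|2B|\le-C_0|z-z_e|^2\ \text{ on }J_e,\qquad\log|2B|\ge C_0|z-z_e|^2\ \text{ on }\Gamma_e.\tag{5}$$

We call the points $z_e$ and $1/z_e$ of the Riemann sphere *nodes*. In the coordinate $w:=1/(z-a_0)$, the nodes are distinct rational numbers.

**Lemma V.1.** *For $0\le j\le3$ there is a rational function $g_j$ over $\mathbb Q(i)$, without zeros or poles on $\mathcal D$ and of modulus one on $\mathbb T$, with the following property. It has a logarithm $L_j$ on $\mathcal D'$ whose continuations $L_j^+$ and $L_j^-$ across $J_e$, from above and from below, satisfy*

$$L_j^+-L_j^-=2\pi i\,s_{e,j},\qquad L_j^+(z)=O\big((z-z_e)^2\big).$$

*Proof.* Using principal logarithms, put

$$\varphi(z):=\sum_es_{e,j}\log\frac{z-a_{e+1}}{z-a_e}-h(w).$$

This function has the required jumps. By Hermite interpolation, choose the polynomial $h$ so that $\varphi$ vanishes to second order at all nodes, taking the continuation from above at each $z_e$. The function $e^\varphi$ is single-valued, holomorphic and zero-free on the sphere minus the points $a_e$.

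Let $W(w)$ be the monic polynomial with double zeros exactly at the nodes. By Runge's theorem, we can approximate $(e^\varphi-1)/W$ uniformly outside $\bigcup_eU_e$ by a rational function $R_0$ over $\mathbb Q(i)$ with poles only at the $a_e$. For a close enough approximation, $R:=1+WR_0$ satisfies $|Re^{-\varphi}-1|<1$ there. Then $\log R:=\varphi+\log(Re^{-\varphi})$ has the same jumps as $\varphi$ and vanishes to second order at all nodes.

Take

$$g_j(z):=R(z)\big/\,\overline{R(1/\bar z)},\qquad L_j(z):=\log R(z)-\overline{\log R(1/\bar z)}.$$

The last term is holomorphic on the whole closed unit disc and vanishes to second order at every $z_e$. All claims follow. ∎

Consider the compact set

$$\mathcal M:=\big\{(z,f)\in\mathcal D\times(\mathbb C^\times)^4:\ |f_j|=|g_j(z)|^\kappa\ (j=0,1,2),\ \ f_3^P=g_3(z)\big\}.$$

Locally it is a disjoint union of graphs $f_j=\mathrm{const}_j\cdot g_j(z)^{\kappa_j}$, which we call *plaques*. In the *leaf topology*, where plaques are open, $\mathcal M$ is a covering space of $\mathcal D$.

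For $\theta\in\Theta$, let the *sheet* $S_\theta$ be the graph of $f_j=\theta_je^{\kappa_jL_j}$ over $\mathcal D'$. By Lemma V.1, crossing $J_e$ downwards leads from $S_\theta$ to $S_{\theta\chi(s_e)}$. Denote the copy of $J_e$ crossed in this way by $J_{e,\theta}$. It contains the point $(z_e,\theta)$, and along the plaque through this point,

$$f=\theta+O\big((z-z_e)^2\big).\tag{6}$$

Next we perturb $B$ so that the guards determine its values at the saddle points. Let $l_e(z)$ be a polynomial in $w$ with rational coefficients such that $l_e-1$ vanishes to second order at $z_e$ and $l_e$ vanishes to second order at every other node. For rational $\varepsilon>0$ and $\xi\in\mathbb T^k$, put

$$Q:=\sum_el_e(z)\gamma_e(\xi,f),\qquad Q':=\sum_el_e(1/z)\gamma_e(\xi,f),\qquad\Phi:=B\,\frac{1+\varepsilon Q}{1+\varepsilon Q'}.$$

**Lemma V.2.** *If $\varepsilon$ is small enough, then for all $\xi\in\mathbb T^k$, $\theta\in\Theta$ and $e$, we have $|\varepsilon Q|,|\varepsilon Q'|<\frac12$ on $\mathcal M$, and:*

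*(i) $|\Phi|=1$ over $\mathbb T$, and $|\Phi|<\frac12$ over the boundaries of the removed discs;*

*(ii) $2\Phi(z_e,\theta)=1+\varepsilon\gamma_e(\xi,\theta)$;*

*(iii) $2|\Phi|\le1+\varepsilon\gamma_e(\xi,\theta)$ on $J_{e,\theta}$, and the reverse inequality holds on the lift of $\Gamma_e$ through $(z_e,\theta)$.*

*Proof.* The functions $Q,Q'$ and their first two derivatives along plaques are bounded uniformly in $\xi$ and in the plaque. So for small $\varepsilon$ we can write $\Phi=Be^{\varepsilon\Psi}$, where $\Psi$ has the same boundedness properties, uniformly in $\varepsilon$.

Over $\mathbb T$ we have $f\in\mathbb T^4$, so the guards are real and $Q'=\overline Q$. Over $\partial U_e$ we have $|B|<\frac12$. This gives (i).

The choice of the $l_e$ and (6) give (ii), and show that $\Psi$ has derivative zero at $(z_e,\theta)$. Hence $|\Psi-\Psi(z_e,\theta)|\le C_1|z-z_e|^2$ on $J_{e,\theta}$ and on the lift of $\Gamma_e$, with a uniform constant $C_1$. For $\varepsilon\le C_0/C_1$, (iii) follows from (5). ∎

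Fix such an $\varepsilon$. Let $\Omega_\xi$ be the connected component, in the leaf topology, of $\{|\Phi|>\frac12\}\subset\mathcal M$ that contains $(z_1,\theta^*)$. At this point $\Phi=(1+\varepsilon)/2$.

**Lemma V.3.** *There is $\rho_0>0$ such that the following hold whenever $t=\operatorname{Re}\xi\in[0,1]^k$.*

*(i) If $t\in Z$, then $|z|\ge\rho_0$ on $\Omega_\xi$.*

*(ii) If $t\notin Z$, then $\Omega_\xi$ contains a point with $z=0$.*

*Proof.* By Lemma V.2(iii), a path in $\{|\Phi|>\frac12\}$ can meet $J_{e,\theta}$ only if $\gamma_e(\xi,\theta)>0$. Therefore $\Omega_\xi$ lies in the union of the sets $S_\theta$ and $J_{e,\theta}$ with $\theta\in\Theta_\xi$.

Since $s_0=0$, both sides of $J_{0,\theta}$ belong to $S_\theta$. If $t\in Z$, then $|\Phi(0,\theta)|\le(1-\varepsilon)/2$ for all $\theta\in\Theta_\xi$. The uniform derivative bound gives a fixed disc $|z|<\rho_0$ over which $|\Phi|<\frac12$ on all these plaques. This proves (i).

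Conversely, if $\gamma_e(\xi,\theta)>0$, then the lift of $\Gamma_e$ joins the circles over $\mathbb T$ in $S_\theta$ and $S_{\theta\chi(s_e)}$ within $\{|\Phi|>\frac12\}$. Starting from gate $1$, we see that $\Omega_\xi$ contains these circles for all $\theta\in\Theta_\xi$. If $t\notin Z$, one such $\theta$ has $\gamma_0(\xi,\theta)>0$, and the lift of $\Gamma_0$ shows that $(0,\theta)\in\Omega_\xi$. ∎

### B. The hull

Let $m:=9+k$, and use coordinates $u=(\zeta,z,\eta_0,\eta_1,\eta_2,f,\xi)$ on $\mathbb C^m$. Let $X\subset(\mathbb C^\times)^m$ be defined by

$$\eta_j=g_j(z)\quad(j=0,1,2),\qquad f_3^P=g_3(z),\qquad\zeta\,(1+\varepsilon Q')=B\,(1+\varepsilon Q).\tag{7}$$

We turn these into Laurent polynomial equations by multiplying by polynomials in $z$ that have no zeros on $\mathcal D$. Define

$$\iota_\xi(z,f):=\big(\Phi,z,g_0(z),g_1(z),g_2(z),f,\xi\big),\qquad(z,f)\in\mathcal M,$$

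$$u(\xi):=\iota_\xi(z_1,\theta^*)=\Big(\frac{1+\varepsilon}2,\,z_1,\,1,1,1,\,\theta^*,\,\xi\Big).$$

The vectors

$$\big(\log_2|g_0(z)|,\ \log_2|g_1(z)|,\ \log_2|g_2(z)|,\ \log_2|f_3|,\ \log_2|z|\big),\qquad(z,f)\in\mathcal M,\ |z|\ge\rho_0,$$

form a bounded subset of $\mathbb R^5$. Enclose it in a simplex with six integer vertices. To each vertex $(y_0,\dots,y_4)$ assign the torus

$$|\zeta|=\tfrac12,\quad|\eta_j|=2^{y_j},\ \ |f_j|=3^{y_j}\ \ (j\le2),\quad|f_3|=2^{y_3},\quad|z|=2^{y_4},\quad|\xi_i|=1.$$

Let $K$ be the union of $X\cap\mathbb T^m$ and these six tori. All radii are rational, and $K$ does not depend on the input.

**Proposition V.4.** *For $\xi\in\mathbb T^k$ with $t=\operatorname{Re}\xi\in[0,1]^k$, we have $u(\xi)\in\widetilde K$ if and only if $t\in Z$.*

*Proof.* **Suppose that $t\in Z$.** Let $Y$ be the Euclidean closure of $\Omega_\xi$ in $\mathcal M$. On $Y$ we have $|\Phi|\ge\frac12$ and $|z|\ge\rho_0$, so $\iota_\xi(Y)$ is a compact subset of $(\mathbb C^\times)^m$.

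Let $F$ be a Laurent polynomial. Among the points of $Y$ where $|F\circ\iota_\xi|$ is largest, choose one where $|z|$ is largest. We claim that $|z|=1$ or $|\Phi|=\frac12$ at this point.

Otherwise $z$ is an interior point of $\mathcal D$, by Lemma V.2(i). The point is a limit of points of $\Omega_\xi$, and around these there are plaques of a common radius on which $|\Phi|>\frac12$. These plaques lie in $\Omega_\xi$, so the limiting plaque lies in $Y$. By the maximum principle, $F\circ\iota_\xi$ is constant on it. This contradicts the maximality of $|z|$.

If $|z|=1$, the image of the chosen point lies in $X\cap\mathbb T^m\subseteq K$. If $|\Phi|=\frac12$, it lies in $\widetilde K$ by Lemma II.2, the choice of the simplex, and the identity $2^\kappa=3$. In both cases $|F(u(\xi))|\le\|F\|_K$. Hence $u(\xi)\in\widetilde K$.

**Suppose that $u(\xi)\in\widetilde K$.** We first locate $\widetilde K$. By Lemma II.2, every point of $\widetilde K$ satisfies

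$$|\xi_i|=1,\qquad|f_j|=|\eta_j|^\kappa\quad(j=0,1,2).\tag{8}$$

Let $h$ be one of the Laurent polynomials defining $X$. At each point of $K$, either $h=0$ or $|2\zeta|=1$. Thus $|h|\,|2\zeta|^n\le\|h\|_K$ on $K$, and hence on $\widetilde K$, for all $n$. It follows that

$$\widetilde K\cap\{|\zeta|>\tfrac12\}\subseteq X.\tag{9}$$

The set $\Omega^\circ:=\Omega_\xi\cap\{|z|<1\}$ is the interior of a connected bordered surface, so it is connected. Its subset $\Lambda:=\Omega^\circ\cap\iota_\xi^{-1}(\widetilde K)$ is closed and non-empty. We show that $\Lambda=\Omega^\circ$.

If not, take a plaque $z\mapsto(z,f^0(z))$ around a boundary point of $\Lambda$. In this plaque there is a closed disc $|z-a|\le\rho$ that meets $\Lambda$ in exactly one point $z_*$, with $|z_*-a|=\rho>0$. To obtain it, take a nearby point outside $\Lambda$, join it to a nearest point $z_*$ of $\Lambda$, and let $a$ be the midpoint.

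Let $u_*\in\widetilde K$ be the image of $(z_*,f^0(z_*))$. Choose a small closed polydisc $V\subset(\mathbb C^\times)^m$ centred at $u_*$ on which $|\zeta|>\frac12$, $|z|<1$, $z\ne a$, and $f^0(z)$ is defined. Then $V\cap K=\emptyset$.

Writing $\xi'$ for the last $k$ coordinates on $V$, consider the holomorphic functions

$$f_j/f_j^0(z)\quad(0\le j\le3),\qquad\xi'_i/\xi_i\quad(1\le i\le k).$$

By (7)–(9), they have modulus one on $\widetilde K\cap V$. A point of $\widetilde K\cap V$ at which they all equal $1$ is the image of a point of $\Lambda$ in our plaque.

Let $h$ be the product of $(1+\tau)/2$ over these functions $\tau$. Then $|h|\le1$ on $\widetilde K\cap V$, and $|h|<1$ on the compact set $\widetilde K\cap\partial V\cap\{|z-a|\le\rho\}$. For large $n$, the function

$$F:=\frac{\rho\,h^n}{z-a}$$

therefore satisfies $|F|<1$ on $\widetilde K\cap\partial V$, while $|F(u_*)|=1$. This contradicts Lemma II.3.

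So $\iota_\xi(\Omega^\circ)\subseteq\widetilde K\subset(\mathbb C^\times)^m$. In particular $z\ne0$ on $\Omega_\xi$, and Lemma V.3(ii) gives $t\in Z$. ∎

*Proof of Theorem I.1.* Put $\xi_j(x):=(1+ix_j)/(1-ix_j)$. The map $x\mapsto\operatorname{Re}\xi(x)$ has components $(1-x_j^2)/(1+x_j^2)$ and is a computable homeomorphism of $[0,1]^k$. So the image of $Z$ is effectively closed.

Carry out the above construction for this image, and apply Proposition III.2 to $K$, with $l=6$. The map $\psi(x):=\mu(u(\xi(x)))$ is rational, and Proposition V.4 gives the required equivalence. ∎

## VI. Application to the error exponents

### A. Exact values

Take $\mathcal R$ and $\psi$ from the last proof. Conjugating by $\operatorname{diag}(\psi(x))^{-1}$, which has determinant one, we may replace $\psi(x)$ by $\mathbf 1:=(1,\dots,1)$. The matrices $A_y$ then depend rationally on $x$. With $E:=E(\mathcal R)$, Section III gives

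$$\|p\|_E\le1=p(\mathbf1),\qquad\mathbf1\in\widehat E\iff x\in Z.\tag{10}$$

Write $v=\ell(v)\mathbf1+v'$, where $\ell(v):=\frac1d\sum_iv_i$ and $v'\perp\mathbf1$. Define

$$S:\mathbb C^d\to\mathcal H:=\mathbb C\oplus\mathbb C^d,\qquad Sv:=(\ell(v),2v').$$

This map is injective, and $e_0:=S\mathbf1$ is a unit vector. Let $\Pi$ be the rank one projection onto $(\operatorname{ran}S)^\perp$. Choose a rational $\lambda\in(0,\frac12)$ with $\lambda\operatorname{Tr}SA_yS^*<1$ for all $x$ and $y$, and put

$$\varrho:=|e_0\rangle\langle e_0|,\qquad\sigma_y(x):=\lambda SA_yS^*+\big(1-\lambda\operatorname{Tr}SA_yS^*\big)\Pi.$$

These are the states of Theorem I.2. A polynomial separating $\mathbf1$ from $E$ gives a test, but this test may accept $\varrho$ with very small probability. The next lemma repairs this.

**Lemma VI.1.** *Let $t\ge1$, $\lambda t^2<1$ and $t\mathbf1\notin\widehat E$. There is a test sequence with exponentially decaying type I error and with type II rate greater than $c-2\log t$.*

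*Proof.* Put $E':=E/t$, so that $\|p\|_{E'}\le1$. By Proposition III.1, there is a homogeneous polynomial $q$ with $q(\mathbf1)=1>\|q\|_{E'}$. Expand $q(\mathbf1+v')=1+q_1(v')+q_2(v')+\cdots$ into homogeneous parts, and similarly for $p$.

Replacing $q$ by $q^l\cdot(\ell-l\,q_1(v'))$ with a large $l$, we may assume that $q_1=0$ and $\nu:=\deg q\ge2$. With $\tau:=\|v'\|^2$, there is then a constant $C$ such that

$$|q(\mathbf1+v')|\le(1+C\tau)^{\nu/2},\qquad|q_2(v')|\le C\tau.$$

We also have $p_1=0$ and $p_2(v')=-\frac12\sum_i(v_i')^2$. By AM–GM, $|p(\mathbf1+v')|\le(1+\tau/d)^{d/2}$.

Consider the homogeneous polynomial

$$R:=p^{l^2}q^l\cdot\big(\ell^2-l^2p_2(v')-l\,q_2(v')\big)$$

of degree $n:=l^2d+l\nu+2$. It satisfies $R(\mathbf1+v')=1+O(\|v'\|^3)$. The weighted AM–GM inequality gives

$$|R(\mathbf1+v')|\le(1+M_l\tau)^{n/2},\qquad M_l:=\frac{2l^2+Cl(\nu+2)}{n}.$$

As $l\to\infty$, we have $M_l\to2/d\le1$ and $\|R\|_{E'}\le O(l^2)\|q\|_{E'}^l\to0$. Fix $l$ with $M_l\le2$ and $\|R\|_{E'}<1$.

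Let $\phi_j\in(\operatorname{ran}S)^{\otimes nj}$ be the symmetric tensor with $\langle\phi_j,(Sv)^{\otimes nj}\rangle=R(v)^j$. Apply (4) on $\operatorname{ran}S$, with $A=I$, to $\phi_j$ and to $e_0^{\otimes nj}$. In the affine coordinate $w=2v'\in\mathbf1^\perp$, this gives

$$\|\phi_j\|^2=\frac{\int|R(\mathbf1+w/2)|^{2j}\,(1+\|w\|^2)^{-nj-d}\,dw}{\int(1+\|w\|^2)^{-nj-d}\,dw}.$$

Since $|R(\mathbf1+w/2)|^2\le(1+\|w\|^2/2)^n$, the region $\|w\|\ge1$ contributes an exponentially small amount to both integrals. On $\|w\|\le1$, both integrands are at most $e^{-nj\|w\|^2/4}$. After the substitution $w\mapsto w/\sqrt j$, both converge to $e^{-n\|w\|^2}$. Dominated convergence gives $\|\phi_j\|\to1$.

The projection onto $\phi_j$ therefore accepts $\varrho^{\otimes nj}$ with probability $\|\phi_j\|^{-2}\to1$. By (4), it accepts each $\sigma_y^{\otimes nj}$ with probability at most

$$\binom{nj+d-1}{d-1}(\lambda t^2)^{nj}\|R\|_{E'}^{2j}.$$

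For large $j$ this is at most $e^{-njc'}$, with a fixed $c'>c-2\log t$.

Given $\eta>0$, take $j$ so large that the acceptance probability for $\varrho$ exceeds $1-\eta$. Apply the projection to many blocks of $nj$ copies, and accept if at least a fraction $1-2\eta$ of the blocks do. The type I error decays exponentially, by Hoeffding's inequality. A union bound over sets of blocks shows that the type II rate is at least $(1-2\eta)c'-(\log2)/(nj)$. This exceeds $c-2\log t$ for small $\eta$ and large $j$. ∎

*Proof of Theorem I.2.* By (10), $t\mathbf1\notin\widehat E$ for every $t>1$. Lemma VI.1 gives $\mathrm s\ge c$ for all $x$. Multiplying tests by $e^{-nh}$ with $h\ge0$ shows that

$$\overline{\mathrm{sc}}_r\le\max\{0,r-\mathrm s\}.\tag{11}$$

If $x\notin Z$, the lemma applies with $t=1$. Together with (11), this gives (ii).

If $x\in Z$, then $|\mathbf1\rangle\langle\mathbf1|\in\mathcal C(\mathcal R)$. Since $\sigma_y\ge\lambda SA_yS^*$, it follows that

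$$\lambda\varrho\in\mathcal C(\mathcal A_x),\quad\text{that is,}\quad\beta_n(T)\ge\lambda^n\big(1-\alpha_n(T)\big)\ \text{ for all } n \text{ and } T.\tag{12}$$

Hence $\mathrm s\le c$, $\overline{\mathrm d}_c=0$ and $\underline{\mathrm{sc}}_r\ge r-c$. With (11), this gives (i). ∎

**Remark VI.2.** The Chernoff exponent behaves in the same way. Replace $\varrho$ by $\lambda\varrho\oplus(1-\lambda)$ on $\mathcal H\oplus\mathbb C$. The optimal sum of the two errors becomes $\min_T(\lambda^n\alpha_n(T)+\beta_n(T))$, in terms of the original problem. By (12), this equals $\lambda^n$ for every $n$ if $x\in Z$. By Lemma VI.1, it decays at a rate greater than $c$ if $x\notin Z$.

### B. Tightness of the bounds

We combine the above problem with a fixed one for which the bounds (2) and (3) are not tight. The latter is constructed in Appendix A.

**Lemma VI.3.** *Let $\lambda\in(0,\frac12)$ be rational and $c=-\log\lambda$. There are a rational pure state $\varrho'$ and a finite set $\mathcal A'$ of rational states on $\mathbb C^3$, and a real number $r_*>c$, such that for $\varrho'$ against $\mathcal A'$,*

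$$\underline{\mathrm{sc}}_c>0,\qquad\mathrm G_c>0,\qquad\mathrm G^*_{r_*}<\underline{\mathrm{sc}}_{r_*}=r_*-c.$$

*Proof of Theorem I.3.* On $\mathcal H\oplus\mathbb C^3$, let $\mathcal N:=\{\varrho,\varrho'\}$ and $\mathcal A_x^+:=\mathcal A_x\cup\mathcal A'$. We claim that for every $x$,

$$\overline{\mathrm d}_c(\mathcal N\|\mathcal A_x^+)=0,\qquad\underline{\mathrm{sc}}_{r_*}(\mathcal N\|\mathcal A_x^+)=r_*-c.\tag{13}$$

The first equality, and the lower bound in the second, follow from Lemma VI.3. For the upper bound, take direct sums of nearly optimal tests for the two subproblems, and use $\overline{\mathrm{sc}}_{r_*}(\varrho\|\mathcal A_x)\le r_*-c$.

If families $\mathcal R_1,\mathcal R_2$ are supported on complementary orthogonal projections $P_1,P_2$, then $\mathcal C(\mathcal R_1\cup\mathcal R_2)=\mathcal C(\mathcal R_1)\cup\mathcal C(\mathcal R_2)$. Indeed, the test $P_1\otimes P_2$ forces each element to be supported on one of the two subspaces. Pairs with orthogonal supports contribute $+\infty$ to (2) and $0$ to (3). So $\mathrm G_c$ of the combined problem is the minimum of its values for the two subproblems, and $\mathrm G^*_{r_*}$ is the maximum.

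For $x\in Z$, (12) and Theorem I.2 give $\mathrm G_c(\varrho\|\mathcal A_x)=0$ and $\mathrm G^*_{r_*}(\varrho\|\mathcal A_x)=r_*-c$. For $x\notin Z$, Theorem I.2 and (2)–(3) give $\mathrm G_c(\varrho\|\mathcal A_x)>0$ and $\mathrm G^*_{r_*}(\varrho\|\mathcal A_x)<r_*-c$. Comparing with (13) and Lemma VI.3 proves the theorem. ∎

## VII. Conclusion

For two operators, or finitely many commuting ones, $\mathcal C(\mathcal R)$ is described by a finite-parameter family of explicit geometric means [1]. For seven operators, its rational slices include all effectively closed sets. This rules out a general decision procedure for (P1), and larger finite hypotheses rule one out for (P2). It also rules out finite formulas of the usual kind for the error exponents.

These conclusions have limits. They concern exact comparisons, so they do not prevent approximation of the exponents. They do not exclude variational formulas over infinite-dimensional spaces; polynomial hulls, for example, can be described by analytic discs [18]. We have not estimated the dimension in Corollary I.4, and the rate $r_*$ in Theorem I.3 is not explicit.

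We do not settle whether membership in $\mathcal C(\mathcal R)$ is decidable for three to six operators. Our results also do not address equality in (2) and (3) for two states per hypothesis. Finally, it would be interesting to know whether one can decide, for finite non-commutative hypotheses, if a composite exponent equals the worst pairwise one.

## Appendix A: Proof of Lemma VI.3

We start from a phase-symmetric qubit problem, of the kind studied in [19], and discretize it.

Let $\mathcal Q$ be the set of pure states with vectors $(1,e^{i\vartheta})/\sqrt2$, and let $\varrho'$ have the vector $(4/5,3/5)$. If $C\in\mathcal C(\mathcal Q)$, then the antisymmetric projection on two copies gives $\det C=0$, and a one-copy test gives $C_{11}\le\frac12$. So $D(\varrho'\|C)$ is finite only if $C=a\varrho'$ with $0<a\le25/32$. Hence

$$D(\varrho'\|C)\ge\log\tfrac{32}{25},\qquad C\in\mathcal C(\mathcal Q).\tag{14}$$

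Let $\Pi_j$ be the rank one projection onto the symmetric $n$-qubit vector with $j$ factors equal to the first basis vector. Put

$$a_j:=\binom nj\Big(\frac{16}{25}\Big)^j\Big(\frac9{25}\Big)^{n-j},\qquad b_j:=\binom nj2^{-n}.$$

The pinching inequality gives $\varrho'^{\otimes n}\le(n+1)\sum_ja_j\Pi_j$. The uniform average of $\omega^{\otimes n}$ over $\omega\in\mathcal Q$ is $\sum_jb_j\Pi_j$. Since $\sum_ja_j^2/b_j=(674/625)^n$, the Cauchy–Schwarz inequality gives, for every test $T$,

$$\big(\operatorname{Tr}\varrho'^{\otimes n}T\big)^2\le(n+1)^2\Big(\frac{674}{625}\Big)^n\sup_{\omega\in\mathcal Q}\operatorname{Tr}\omega^{\otimes n}T.\tag{15}$$

In any neighbourhood of $\mathcal Q$ there is a finite set $\mathcal F$ of rational positive definite matrices such that each element of $\mathcal Q$ lies below one of them. For a small enough neighbourhood, all diagonal entries of these matrices are at most $0.55$, and

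$$D(\varrho'\|C)\ge\log\tfrac54,\qquad C\in\mathcal C(\mathcal F).$$

Indeed, as the neighbourhood shrinks, limit points of elements of $\mathcal C(\mathcal F)$ lie in $\mathcal C(\mathcal Q)$. The claim thus follows from (14) and the lower semicontinuity of $D$.

Put $\lambda':=\frac{11}{10}\lambda$ and

$$\mathcal A':=\{\lambda'F\oplus(1-\lambda'\operatorname{Tr}F):\ F\in\mathcal F\},$$

and regard $\varrho'$ as a state on $\mathbb C^3$. Since $674/625<11/10$, (15) gives $\underline{\mathrm{sc}}_c>0$.

For $C\in\mathcal C(\mathcal A')$, the compression of $C$ to $\mathbb C^2$ lies in $\lambda'\mathcal C(\mathcal F)$. By monotonicity of $D$ under pinching,

$$D(\varrho'\|C)\ge c+\log\tfrac{25}{22}.\tag{16}$$

As $D_\alpha\to D$ for $\alpha\nearrow1$, we get $H_c(\varrho'\|C)>0$. This function of $C$ is lower semicontinuous, so it has a positive minimum on the compact set $\mathcal C(\mathcal A')$. Replacing $\varrho'$ by a smaller operator can only increase $H_c$. Thus $\mathrm G_c>0$.

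Since $D^*_\alpha\ge D$ for $\alpha>1$, (16) also gives

$$\mathrm G_r^*\le\max\big\{0,\ r-c-\log\tfrac{25}{22}\big\}<r-c,\qquad r>c.$$

It remains to choose $r_*$. The function $r\mapsto\underline{\mathrm{sc}}_r$ is non-decreasing, and rescaling tests shows that it is $1$-Lipschitz. It exceeds $r-c$ at $r=c$. The projection onto the $n$-th tensor power of the first basis vector has $1-\alpha_n=0.64^n$ and $\beta_n\le(0.605\,\lambda)^n$. So $\underline{\mathrm{sc}}_r\le r-c$ at $r=c-\log0.64$. The intermediate value theorem gives $r_*>c$ with $\underline{\mathrm{sc}}_{r_*}=r_*-c$. ∎
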